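# A Short Proof of Identifiability for Spatially Varying Causal DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene regulation can differ from one part of a tissue to another. The SpaDAG model of Back and Choi (2026) describes this by assigning a directed acyclic graph to each triangle of a mesh. Their main theorem states that all graphs and parameters are identifiable if the coefficients vary suitably on a single triangle. We give a short proof of the full theorem. Given two models with the same density, we cancel the factors they share and view the remaining identity as a function of one variable. The result is a conjugate normal update, and the theorem follows because precisions add. The proof uses no induction, marginalization, matrix algebra, or earlier identifiability result. It also shows that the triangulation need not be known.

## 1 Introduction

**Background.** A linear Gaussian structural equation model (SEM) is generally not determined by its distribution, since different directed acyclic graphs (DAGs) can be Markov equivalent (Verma and Pearl, 1990). Spatial data can remove the ambiguity. In the SpaDAG model of Back and Choi (2026), coefficients and graphs change across a triangulated tissue while the error variances stay fixed. Their Theorem 1 identifies the whole model from a condition on one triangle.

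**Motivating example: two genes.** Suppose that at location $s$ we have $X_1\sim N(0,\sigma_1^2)$ and $X_2\mid X_1\sim N(\beta(s)X_1,\sigma_2^2)$. A model with the reversed edge must use the conditional distribution of $X_1$ given $X_2$. By Bayes' rule, its error variance $\tilde\sigma_1^2$ satisfies

$$
\frac1{\tilde\sigma_1^2}=\frac1{\sigma_1^2}+\frac{\beta(s)^2}{\sigma_2^2}. \tag{1}
$$

This equation rules out the reversal in two situations. If $\beta(s)^2$ varies, then $\tilde\sigma_1^2$ cannot be constant. If $\tilde\sigma_1^2$ is known to equal $\sigma_1^2$, then $\beta(s)$ must vanish. We show that the general theorem reduces to the same calculation.

**Identifiability and existing proofs.** Variation in causal effects has been used to orient edges by Huang et al. (2019) and Zhou et al. (2022, 2023). Back and Choi (2026) proceed in two stages. They first identify an SEM with a fixed graph and varying coefficients, which gives the error variances on one triangle. They then treat the variances as known on the other triangles. This description follows the outline in their main text; we have not consulted their supplementary proofs or those of Zhou et al. (2023).

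The second stage has several published proofs. Peters and Bühlmann (2014), following Peters et al. (2011), repeatedly delete sinks on which two candidate graphs agree and then argue by d-separation. Loh and Bühlmann (2014) characterize the minimizers of a weighted least-squares score. The simplest proofs we know are the recursive ones of Ghoshal and Honorio (2018) and Chen et al. (2019). These recognize a source or a sink from the covariance or precision matrix, show that conditioning on it or marginalizing it leaves a smaller SEM, and recover the coefficients by induction. The recursion can be adapted to the first stage by changing the rule for recognizing a sink.

Two ingredients of our argument are familiar. The full conditional of a node involves only its own factor and those of its children (Pearl, 1987). In the Gaussian case this yields the formula for the diagonal of the precision matrix on which the sink recursion rests. Also, equations common to two SEMs drop out when the models are compared, as in the estimation of difference graphs under a shared ordering (Wang et al., 2018; Ghoshal et al., 2019).

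**Our contribution.** We apply this cancellation to two models with the same distribution and unrelated orderings. Removing all shared factors at once leads directly to an analogue of (1), and that one identity settles both stages. No matrix is computed, no smaller model is constructed, and no separate step is needed to recover the coefficients or intercepts.

Section 2 states the model and the results, and Section 3 discusses their scope. The Supplementary Material follows Section 3, and its Section S1 contains the entire proof of the theorem.

## 2 Spatially varying causal DAGs

### 2.1 The model

Let $\mathcal V=\{1,\dots,p\}$ and let $\mathcal U$ be a non-empty set. An *SEM on $\mathcal U$* specifies, for each $u\in\mathcal U$,

$$
X_j=\alpha_j(u)+\sum_{k\ne j}\beta_{jk}(u)X_k+\epsilon_j,
\qquad \epsilon_j\overset{\mathrm{ind}}{\sim}N(0,\sigma_j^2),\qquad j\in\mathcal V, \tag{2}
$$

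with real functions $\alpha_j,\beta_{jk}$ and constants $\sigma_j^2>0$. Its graph $G$ contains $k\to j$ exactly when $\beta_{jk}$ is not the zero function on $\mathcal U$, and $G$ is required to be acyclic. We write $\mathrm{ch}_G(\ell)$ for the set of children of $\ell$.

Generating the variables in a topological order shows that $X$ has density $\prod_{j\in\mathcal V}f_j(x,u)$, where

$$
f_j(x,u)=\frac1{\sqrt{2\pi\sigma_j^2}}
\exp\Bigl[-\frac1{2\sigma_j^2}\Bigl\{x_j-\alpha_j(u)-\sum_{k\ne j}\beta_{jk}(u)x_k\Bigr\}^2\Bigr]. \tag{3}
$$

The factor $f_j$ is a normal density in $x_j$. Through its mean and variance it determines $\alpha_j$, every $\beta_{jk}$, and $\sigma_j^2$. Two SEMs with the same factors therefore have the same parameters and the same graph.

Now let $\mathcal T$ be a triangulation of a bounded domain $\Omega\subset\mathbb R^2$. A *SpaDAG model* consists of equations (2) indexed by $s\in\Omega$ whose restriction to each triangle $K\in\mathcal T$ is an SEM on $K$, with graph denoted $G_K$. The variances are common to all triangles, but the graphs need not share a topological ordering. The functions $\alpha_j$ and $\beta_{jk}$ are continuous on $\Omega$ and polynomial on each triangle, although the proof of Theorem 1 uses neither property.

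### 2.2 Identifiability

Call two models *equivalent* if they give $X$ the same distribution at every index $u$, or at every location $s$. The next three statements are those of Back and Choi (2026), with their numbering. We impose the condition on only one of the two models being compared.

**Condition 1.** *None of the functions $u\mapsto\sum_{j\in S}\beta_{j\ell}(u)^2/\sigma_j^2$, where $\ell\in\mathcal V$ and $\emptyset\ne S\subseteq\mathrm{ch}_G(\ell)$, is constant on $\mathcal U$.*

**Proposition 1.** *An SEM on $\mathcal U$ that satisfies Condition 1 is equivalent to no other SEM on $\mathcal U$.*

**Theorem 1.** *Suppose that a SpaDAG model satisfies Condition 1 on one triangle $K_0$. Then every equivalent SpaDAG model on $\mathcal T$ has the same graphs $G_K$ for all $K\in\mathcal T$, the same functions $\alpha_j$ and $\beta_{jk}$, and the same variances $\sigma_j^2$.*

Both results follow from the lemma below, which does not assume Condition 1. Tildes mark the quantities of the second model.

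**Lemma 1.** *If two distinct SEMs on $\mathcal U$ are equivalent, then there are a node $\ell$ and a non-empty set $S\subseteq\mathrm{ch}_G(\ell)$ such that*

$$
\frac1{\tilde\sigma_\ell^2}=\frac1{\sigma_\ell^2}+\sum_{j\in S}\frac{\beta_{j\ell}(u)^2}{\sigma_j^2}
\qquad\text{for all }u\in\mathcal U. \tag{4}
$$

On $K_0$, identity (4) is impossible because the sum is not constant. The two models therefore share their variances, and (4) is then impossible on every triangle because the sum is not identically zero. Section S1 gives the proofs.

### 2.3 Identifiability with an unknown triangulation

Lemma 1 also applies when $\mathcal U$ is a single point. This allows a SpaDAG model to be compared with models that have no mesh or smoothness at all.

**Proposition 2.** *Suppose that a SpaDAG model satisfies Condition 1 on one triangle $K_0$. Let a second model on $\Omega$ follow equations (2), with constant error variances and arbitrary functions $\tilde\alpha_j,\tilde\beta_{jk}$ such that the graph $\{k\to j:\tilde\beta_{jk}(s)\ne0\}$ is acyclic for each $s$. If the two models are equivalent, they have the same intercepts, coefficients, and variances.*

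In particular, a different mesh cannot explain the same distributions with different coefficient surfaces. The proof is in Section S2.1.

## 3 Discussion

We have reduced the identifiability of SpaDAG to the addition of precisions in a normal update. The saving comes from dividing out factors. Integrating out a node preserves the other equations when that node is a sink, so proofs by marginalization work through the graph in order. A shared factor can be divided out wherever its node lies. The remaining product need not be a marginal density, and the node $\ell$ need not be a sink of either graph.

The argument does not use faithfulness. It also covers the extension noted by Back and Choi (2026) in which all variances are multiplied by one unknown function of location (Section S2.2). Some restriction on the variances is necessary: if $\tilde\sigma_1^2$ could depend freely on $s$, then (1) could always be solved and the edge reversed. Like the original theorem, our results concern population distributions and give no finite-sample guarantee.

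## Supplementary Material

### S1 Proofs of the identifiability results

#### S1.1 Proof of Lemma 1

Let $D$ be the set of nodes $j$ for which $f_j$ and $\tilde f_j$ differ as functions of $(x,u)$. It is non-empty because the models are distinct. The two joint densities are continuous in $x$, so equivalence makes them equal everywhere. Cancelling the shared factors, which are positive, gives

$$
\prod_{j\in D}f_j=\prod_{j\in D}\tilde f_j. \tag{S1}
$$

Let $\ell$ be the last node of $D$ in a topological ordering of $\tilde G$, and put $S=D\cap\mathrm{ch}_G(\ell)$. On the right of (S1), only $\tilde f_\ell$ involves $x_\ell$. On the left, only $f_\ell$ and the $f_j$ with $j\in S$ do. Hence, for any fixed values of $u$ and the other coordinates,

$$
\tilde f_\ell\;\propto\;f_\ell\prod_{j\in S}f_j
\qquad\text{as functions of }x_\ell. \tag{S2}
$$

If $S$ were empty, then $\tilde f_\ell$ and $f_\ell$ would be proportional probability densities in $x_\ell$, and hence equal, for all such values. This contradicts $\ell\in D$, so $S$ is non-empty. Taking logarithms in (S2) and comparing the coefficients of $-x_\ell^2/2$, using (3), gives (4). ∎

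#### S1.2 Proofs of Proposition 1 and Theorem 1

Identity (4) makes $\sum_{j\in S}\beta_{j\ell}(u)^2/\sigma_j^2$ constant, which Condition 1 forbids. This proves Proposition 1.

For Theorem 1, Proposition 1 shows that the two models coincide on $K_0$, so $\tilde\sigma_j^2=\sigma_j^2$ for all $j$. Suppose that they differ on a triangle $K$. Lemma 1 with $\mathcal U=K$ then gives a node $\ell$ and a non-empty $S\subseteq\mathrm{ch}_{G_K}(\ell)$ with $\sum_{j\in S}\beta_{j\ell}(s)^2/\sigma_j^2=0$ throughout $K$. Thus $\beta_{j\ell}$ vanishes on $K$ for an edge $\ell\to j$ of $G_K$, contrary to the definition of $G_K$. ∎

### S2 Extensions

#### S2.1 Proof of Proposition 2

At any location $s$, both models restrict to SEMs on $\{s\}$, whose graphs record the coefficients that are nonzero at $s$. For $s\in K_0$, the graph of the first is a subgraph of $G_{K_0}$. If the models differ at such an $s$, Lemma 1 therefore makes $s$ a zero of one of the finitely many polynomials given on $K_0$ by

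$$
\frac1{\sigma_\ell^2}-\frac1{\tilde\sigma_\ell^2}+\sum_{j\in S}\frac{\beta_{j\ell}(s)^2}{\sigma_j^2},
\qquad \ell\in\mathcal V,\quad\emptyset\ne S\subseteq\mathrm{ch}_{G_{K_0}}(\ell).
$$

By Condition 1, none of these is the zero polynomial, so their product cannot vanish on the whole triangle. The models thus coincide at some point of $K_0$, and their variances are equal. If they differed at any $s\in\Omega$, Lemma 1 on $\{s\}$ would now equate a non-empty sum of positive terms with zero. ∎

#### S2.2 Remarks

*Null sets.* In Theorem 1, it suffices that the distributions agree for Lebesgue-almost every $s$. Both joint densities are continuous in $(x,s)$, so they then agree everywhere.

*A common variance factor.* Suppose that the variances in the two models are $c(s)\sigma_j^2$ and $\tilde c(s)\tilde\sigma_j^2$, where $c$ and $\tilde c$ are positive functions. Rescale so that $\prod_j\sigma_j^2=\prod_j\tilde\sigma_j^2=1$. The exponents of all factors can be made zero simultaneously by solving for $x$ in a topological order. The maximum of the first density at $s$ is therefore $\{2\pi c(s)\}^{-p/2}$, and likewise for the second, so equivalence gives $c=\tilde c$. The proof of Lemma 1 then yields (4) with both sides divided by $c(s)$. Hence (4) itself holds, and Section S1.2 applies unchanged.
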